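# The Price of Restricting a Join: Tight Bounds on Stable Truncation for Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to analyze a join under differential privacy is to truncate its output by a stable transformation and then run an algorithm that protects single tuples. The recursive mechanism of Chen and Zhou avoids this step, and its error depends on the empirical sensitivity τ instead of the global sensitivity Δ. However, it releases only one number. A truncation that preserves all tables of empirical sensitivity at most τ, and has stability close to τ, would give the same benefit to every private algorithm.

We show that no such truncation exists once a tuple can have three owners, and we determine how close one can get. When tuples have at most k owners, the optimal stability is

$$\tau\,(\Delta/\tau)^{\frac{k-2}{2k-2}+o(1)},$$

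which is essentially $\tau^{3/4}\Delta^{1/4}$ for three owners. The upper bound comes from an efficient deterministic construction. The lower bound holds for randomized transformations with unlimited running time. We also show that a truncation allowed its own (ε,δ) privacy budget avoids the dependence on Δ.

## 1. Introduction

Most differentially private algorithms protect one tuple of a table. In relational data the unit to be protected is a person. A person may own many tuples, and a tuple produced by a join may have several owners. If every tuple has one owner, the two settings are easy to reconcile: keep τ tuples per person and divide the privacy parameter by τ. This paper determines the cost of the same reduction when ownership is shared.

### 1.1 Motivation

PINQ [18] and later systems such as PrivateSQL [15] account for privacy through *stability*. If the withdrawal of one participant changes a derived table by at most S tuples, then any ε-private algorithm applied to that table is Sε-private for participants. The stability of an unrestricted join is its global sensitivity Δ, which may be huge or infinite.

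Chen and Zhou [5] answered this difficulty by working with the query value directly. Their error is governed by the largest effect of a participant who is actually present. The mechanisms of [14, 8, 10] also work with a particular statistic. None of them returns a table on which one can run an arbitrary algorithm for histograms, synthetic data or learning.

It is natural to hope that a better truncation would provide such a table. The obstacle is a cascade. When a participant withdraws, its co-owners gain room for other tuples, which displace tuples of further participants, and so on. Recent work on training with multi-owner records treats the ownership structure as fixed in order to avoid this problem [12]. For graphs, Aden-Ali et al. [1] give a projection that is stable in an (ε,δ) sense, and they leave hypergraphs open.

### 1.2 Contributions

Write κ = Δ/τ and α = (k−2)/(2k−2).

1) We construct a truncation of stability $\tau\kappa^{\alpha+o(1)}$. It converts every pure tuple-level private algorithm into a participant-level one.

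2) We prove that every truncation has stability $\Omega(\tau\kappa^{\alpha})$. For k ≥ 3, stability in terms of the empirical sensitivity alone is therefore impossible. Without a public bound Δ, no finite stability is achievable even if only tables with pairwise disjoint owner sets must be preserved.

3) As a complement, we extend the (ε,δ)-stable projection of [1] to hypergraphs. Together with 2), this separates the two notions of stability.

Figure 1 compares these bounds with the earlier ones known to us.

| Problem | This paper | Earlier bounds |
|---|---|---|
| Achievable stability, k ≥ 3 | $\tau\kappa^{\alpha}e^{O(\sqrt{\ln\kappa})}$ | Δ (no truncation) |
| Necessary stability, k ≥ 3 | $\Omega(\tau\kappa^{\alpha})$ | τ (immediate) |
| (ε,δ)-stable projection, N possible participants | every fixed k, degree $\tau(\epsilon^{-1}\log(N/\delta))^{O(1)}$ | k = 2, with a smaller degree bound [1] |

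*Figure 1: Summary of results. Constants depend on k.*

## 2. Preliminaries

Throughout, k is fixed. The constants c, C and those hidden in O(·) depend only on k and may change from line to line.

### 2.1 Tables and Empirical Sensitivity

A *table* (P,R) consists of a finite set P of participants and a finite set R of tuples. Each tuple t carries a set of between 1 and k owners in P, and we write p ∈ t if p owns t. In the language of [5], t is annotated with the conjunction of its owners.

Removing a participant p and all its tuples gives the *neighboring* table (P,R) − p. The *degree* deg(p) is the number of tuples that p owns. For the counting query, the local, global and universal empirical sensitivities of [5] all equal the maximum degree. We consider tables whose degrees are at most a public bound Δ.

### 2.2 Privacy

Two random variables are *(ε,δ)-indistinguishable* if the probability of any event under either is at most $e^\epsilon$ times its probability under the other, plus δ. An algorithm is *ε-private* [9] if its outputs on neighboring tables are (ε,0)-indistinguishable. It is *ε-private for tuples* if this holds for any two sets of tuples that differ in one element.

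### 2.3 Poisson Processes

Let Π be a Poisson process with finite intensity measure λ. We use the identity $\mathrm{Var}\sum_{u\in\Pi}h(u)=\int h^2d\lambda$ and the Mecke formula [17]: for nonnegative or bounded h,

$$\mathbb E\sum_{u_1,\dots,u_j\in\Pi\text{ distinct}}h(u_1,\dots,u_j,\Pi)=\int\mathbb E\,h(u_1,\dots,u_j,\Pi+u_1+\dots+u_j)\,d\lambda^j .$$

## 3. Problem Formulation

**Definition 1 (Stable truncation).** A *τ-truncation* y assigns to each table weights $y_t\in[0,1]$ for t ∈ R, and weight 0 to all other tuples. It must assign weight 1 to all of R whenever the maximum degree is at most τ. It is *S-stable* if its outputs on neighboring tables are within $\ell_1$ distance S. Let $S_k(\tau,\Delta)$ be the infimum of the achievable values of S.

A randomized truncation that changes by at most S tuples in expectation, under some coupling, has an S-stable mean. Lower bounds for Definition 1 therefore cover randomized truncations.

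The next two lemmas show that stability is exactly what a universal reduction needs. All proofs appear in the appendix.

**Lemma 1.** Let y be S-stable and let 𝒜 be ε-private for tuples. Keeping each tuple t independently with probability $y_t$ and then running 𝒜 is $(e^\epsilon-1)S$-private.

**Lemma 2.** Let 𝒯 map tables to random subsets of a finite universe of tuples. Suppose that 𝒜∘𝒯 is Sε-private for every ε > 0 and every 𝒜 that is ε-private for tuples. Then the mean indicator vector of 𝒯 is S-stable.

Our main result is the following.

**Theorem 1.** Let k ≥ 2, let 1 ≤ τ ≤ Δ be integers, and put κ = Δ/τ and α = (k−2)/(2k−2). Then

$$c\,\tau\kappa^{\alpha}\ \le\ S_k(\tau,\Delta)\ \le\ C\,\tau\kappa^{\alpha}e^{C\sqrt{\ln\kappa}} .$$

The lower bound holds even if the output may be an arbitrary real vector whenever some degree exceeds τ.

The loss is visible already for counting. Let ε ≤ 1. An algorithm that is ε/S-private for tuples has (1,0)-indistinguishable outputs on the empty table and on ⌊S/ε⌋ tuples with disjoint owners. Any pipeline whose privacy is derived from a stable τ-truncation thus has error $\Omega(\tau\kappa^\alpha/\epsilon)$, with constant probability, on one of these tables. The error of the recursive mechanism does not depend on Δ at all.

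## 4. The Pressure Truncation

### 4.1 The Construction

We give each participant a *pressure* $z_p$. Tuples charge their owners, and the charges fall as the pressures rise. They should fall quickly, so that no pressure becomes large. But if they fall too quickly, a disturbance grows as it passes between co-owners. The exponent α marks the boundary.

Pad each tuple to exactly k owners with dummy participants that own only this tuple. Fix 0 < θ ≤ 1/9, and set

$$\gamma=(1-3\theta)\frac{k}{k-2}\quad(k\ge3),\qquad\gamma=1/\theta\quad(k=2).$$

For positive pressures z and p ∈ t, define

$$\zeta_t=\Big(\frac1k\sum_{q\in t}z_q^\theta\Big)^{1/\theta},\qquad \pi_{t,p}=\frac{z_p^\theta}{\sum_{q\in t}z_q^\theta},\qquad M_{t,p}=\Big(\frac2{k^2}+\frac{k-2}{k}\,\pi_{t,p}\Big)\zeta_t^{-\gamma}.$$

The charges $M_{t,p}$ of a tuple sum to $\zeta_t^{-\gamma}$. They are chosen to satisfy the following inequality.

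**Lemma 3.** For every p ∈ t,

$$z_p\Big(\frac{\partial M_{t,p}}{\partial z_p}+\sum_{q\in t,\,q\ne p}\Big|\frac{\partial M_{t,q}}{\partial z_p}\Big|\Big)\le(1-\theta)M_{t,p}.$$

For $\lambda\in[0,1]^R$, consider the equations

$$z_p=1+\frac1\tau\sum_{t\ni p}\lambda_tM_{t,p}(z)\qquad(p\in P).\tag{1}$$

**Lemma 4.** System (1) has a unique positive solution z(λ). It is smooth in λ, and $\|\partial z/\partial\lambda_t\|_1\le\zeta_t^{-\gamma}/(\theta\tau)$.

The truncation solves (1) with λ ≡ 1 and outputs

$$y_t=\min\Big\{1,\ \max\big\{0,\ 3-\max_{p\in t}z_p\big\}\Big\}.\tag{2}$$

**Theorem 2.** Let $D=3^\gamma k^2\tau$. Rule (2) gives weight 1 to every tuple whose owners all have degree at most τ. Each participant owns at most D tuples of positive weight. The withdrawal of p changes y in $\ell_1$ by at most

$$D\Big(1+\frac{k^2(1+\gamma)}{2\theta}\,k^{1/\theta}\Big(\frac{\deg(p)}\tau\Big)^{1/(1+\gamma)}\Big).$$

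For k ≥ 3 we have D ≤ 27k²τ. The bound Δ is needed only to choose the best θ.

### 4.2 Computation Cost

**Lemma 5.** For k ≥ 3, a τ-truncation whose stability exceeds the bound of Theorem 2 by at most 2 can be computed deterministically in time polynomial in |P|, |R| and 1/θ.

## 5. The Lower Bound

In this section k ≥ 3 and τ = 1. Tables are simple k-uniform hypergraphs, with participants as vertices and tuples as edges. The tables that must be preserved are the matchings.

**Theorem 3.** Let T be sufficiently large in terms of k, and let 3/4 ≤ ρ ≤ 1 − 1/ln T. Let $\Delta_0=\lceil CT^{2k-2}\rceil$ and $N\ge\exp(C\ln^2T/(1-\rho))$. Suppose y maps hypergraphs with vertices in [N] and degrees at most $\Delta_0$ to real vectors indexed by k-subsets of [N]. If y is S-stable and maps each matching to its indicator vector, then

$$S\ge cT^{\rho(k-1)-1}.$$

The choice ρ = 1 − 1/ln T gives the exponent α. The choice ρ = 3/4 shows that, with N possible participants and no degree bound, $S\ge\exp(\Omega(\sqrt{\ln N}))$.

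We use the parameters

$$\beta=\rho(k-1)\ge\tfrac32,\qquad m=\Big\lceil\frac{2k\ln T}{1-\rho}\Big\rceil,\qquad n=T^{Am},\qquad N_0=nT^k,$$

where A is a large constant. Exponents written as $T^{O(1)}$ or $T^{O(m)}$ do not depend on A. We have m = O(ln²T), and we may assume N ≥ 2N₀.

### 5.1 Removing Names

Call a hypergraph *admissible* if it has at most N₀ vertices and its degrees are at most Δ₀.

**Lemma 6.** There are isomorphism-invariant values $f_e(G)\in[0,1]$, one for each edge e of G, that equal 1 on admissible matchings and satisfy

$$\sum_{e\cap U=\emptyset}|f_e(G)-f_e(G-U)|\le S|U|,\qquad\sum_{e\cap U\ne\emptyset}f_e(G)\le2S|U|\tag{3}$$

for every admissible G and every set U of its vertices.

We set f = 0 on inadmissible hypergraphs.

### 5.2 The Hard Tables

Let $\varphi(x)=\max(x,1/T)^\beta$. Take two independent Poisson processes of *labels* x ∈ [0,T], each with intensity n dx/φ(x).

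- A point of the first process is a *single*: one vertex of weight φ(x).
- A point of the second is a *block*: k vertices joined by an edge. Their weights are $\varphi(x)\xi_1,\dots,\varphi(x)\xi_k$, where the $\xi_i$ are independent and uniform on [1,2].

Singles and blocks are called *units*. A unit with x > T/2 is a *hub*. In addition, every k-set e of vertices independently becomes a *random edge* with probability

$$p_e=n^{1-k}\prod_{v\in e}w_v,$$

where $w_v$ is the weight of v. Call the resulting hypergraph G. The truncation sees neither labels nor weights.

The expected number of units is $\Theta(nT^{\beta-1})$, and the expected number of hubs is $\Theta(nT^{1-\beta})$. Almost all light blocks must be kept, and almost all heavy random edges must be dropped. We show that a stable map cannot tell them apart.

Here is the idea. The labels of a vertex's co-owners in a random edge are essentially uniform on $[0,T]^{k-1}$. Increasing its weight by a small fraction h therefore looks like stretching these labels by h/(k−1). This changes the co-owners' weights by βh/(k−1) = ρh. The discrepancy moves outward and shrinks at each step, and only hubs have to be inserted or removed along the way. Shrinking requires β < k−1, while hubs are rare only if β > 1. Both conditions can hold exactly when k ≥ 3.

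### 5.3 Trails

A *configuration* X is a finite set of vertices with weights in $(0,2T^\beta]$, together with some forced edges, one of which is the *root* $e_0$. Form $G_X$ by adding these vertices to the Poisson units, drawing random edges on all vertices, and adding the forced edges. Put

$$F(X)=\mathbb E f_{e_0}(G_X),\qquad\partial_v=w_v\,\frac{\partial}{\partial w_v}.$$

A *marked unit* is a unit with one distinguished vertex. Let nμ be the intensity measure of units. Let du be the measure on marked units obtained from μ by counting each possible mark with its weight. The factors φ(x) cancel, so **du is the product of Lebesgue measure in x and a fixed measure** on the remaining data (the kind of unit, ξ and the mark). The latter measure has mass $c_0=1+3k/2$.

A *trail* of length 0 consists of k vertices and a root edge on them. Its *tip* is the set of these vertices, and we identify the trail with its weight vector. Given a trail X, a vertex v of its tip, and marked units $\mathbf u=(u_1,\dots,u_{k-1})$, form $X\oplus_v\mathbf u$ by adding these units and forcing the edge that consists of v and the marks. This trail is one step longer, and its tip consists of all vertices of the new units.

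For a function H on trails, define

$$(\mathcal KH)(X)=\sum_{v\in\mathrm{tip}(X)}\frac{w_v}{(k-1)!}\int H(X\oplus_v\mathbf u)\,d\mathbf u,\qquad\Gamma(X)=\sum_{v\in\mathrm{tip}(X)}|\partial_vF(X)| .$$

For a trail of positive length, let J(X) be the sum of $\mathbb E|f_{e_0}(G_X)-f_{e_0}(G_X-u)|$ over the units u in its tip. Let I(X) be the same sum restricted to hubs.

**Lemma 7.** On trails of length at most m, with $\eta=T^{O(1)}/\sqrt n$,

$$\Gamma\le\mathcal KJ+\eta\qquad\text{and}\qquad\Gamma\le\mathcal KI+\rho\,\mathcal K\Gamma+\eta .$$

As roots in G we use all block edges and all random edges on k singles. By the Mecke formula, their weight vectors have the intensity measure ν given by

$$\int H\,d\nu=n\int_0^T\mathbb E_\xi H(\varphi(x)\xi)\frac{dx}{\varphi(x)}+\frac n{k!}\int_{[0,T]^k}H(\varphi(x_1),\dots,\varphi(x_k))\,d\mathbf x.\tag{4}$$

**Lemma 8.**

$$\int\sum_{j=1}^m\mathcal K^jI\,d\nu\le CSnT^{1-\beta}+T^{O(m)},\qquad\int\mathcal K^{m+1}J\,d\nu\le CSnT^{\beta-1}+T^{O(m)} .$$

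Lemmas 7 and 8 say that F varies little with the weights of the root. The next lemma says that, unless S is large, F must fall from nearly 1 to nearly 0.

**Lemma 9.** Let $g(s)=\mathbb E_\xi F(s^\beta\xi)$ for 1/T ≤ s ≤ T/2. Then

$$1-g(1/T)\le CST^{1-\beta},\qquad\min g\le CST^{1-\beta},\qquad\int_{1/T}^{T/2}|g'(s)|\,ds\le\frac Cn\int\Gamma\,d\nu .$$

## 6. Spending Privacy on the Truncation

Theorem 1 concerns transformations that consume no privacy budget. Aden-Ali et al. [1] instead ask that the distribution of the surviving edges change little when a vertex is removed. Their algorithm for graphs gives each vertex a noisy counter.

In a hypergraph, one participant can contribute many times to the counter of another. We handle this by giving a counter to every set of fewer than k participants, with caps that decrease as the sets grow.

**Theorem 4.** Let 0 < ε, δ < 1/2, and consider simple k-uniform hypergraphs with vertices in [N]. There is a randomized polynomial-time map 𝒫 with the following properties.

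- 𝒫(G) is a subhypergraph of G with degrees at most $\tau(C\epsilon^{-1}\log(N/\delta))^{O(1)}$.
- 𝒫(G) = G whenever G has degrees at most τ.
- For every vertex p, 𝒫(G) − p and 𝒫(G − p) are (ε,δ)-indistinguishable.

The instances behind Theorem 3 have log N = O(log³Δ₀). For τ = 1, constant ε and δ = 1/poly(N), Theorem 4 loses a factor polylogarithmic in Δ₀ on these instances. Every stable truncation loses $\Omega(\Delta_0^\alpha)$.

## 7. Related Work

Stable transformations are due to McSherry [18]. Projections onto bounded-degree graphs were introduced for node privacy by Blocki et al. [2] and Kasiviswanathan et al. [14], and developed in [7, 13, 1]. These works combine the projection with instance-dependent noise, a particular statistic, a private test, or distributional stability. The scheme behind Theorem 4 is that of [1], with the binary-tree counters of [4]. Our addition is the hierarchy of caps.

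A stable truncation is a Lipschitz extension of the identity map into $\ell_1$. Real-valued Lipschitz functions always extend without loss. Raskhodnikova and Smith [19] showed that some vector-valued graph statistics do not, and gave an efficient extension for degree lists. Borgs et al. [3] showed that any pure private *algorithm* extends from a subset of inputs at a factor 2 in ε. Their extension depends on the algorithm and is inefficient in general. By Theorem 1 and Lemma 2, no single preprocessing map can replace it.

Sensitivity lower bounds for approximation algorithms were proved by Fleming and Yoshida [11] using PCP techniques. The strategy of making vertices with different roles look alike goes back to Kuhn, Moscibroda and Wattenhofer [16], whose bounds concern local algorithms. Our bound applies to maps that see the whole input. The random edges in Section 5 follow the product-weight model of Chung and Lu [6].

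## 8. Conclusion

The optimal stability of a truncation of tuples with k owners is $\tau(\Delta/\tau)^{(k-2)/(2k-2)+o(1)}$. From three owners on, stable preprocessing cannot reach the empirical sensitivity, although it can do polynomially better than the global sensitivity.

Several questions remain. Our bounds differ by a factor $e^{O(\sqrt{\ln\kappa})}$, and the hard tables have size quasi-polynomial in κ, so the optimal dependence on the number of participants is open. The lower bound does not cover preprocessing tailored to one fixed ε. Finally, it concerns maps that read the annotated table, or equivalently a table with k foreign keys and cascading deletion. It does not address maps that also see what a withdrawn tuple leaves behind in other tables, such as the remaining edge of a triangle.

## Appendix A. Proofs

**Proof of Lemma 1.** The probability h(y) of an output event is multilinear in y. As a function of $y_t$ it equals $(1-y_t)h_0+y_th_1$, where $h_0$ and $h_1$ are within a factor $e^\epsilon$ of each other. Hence $|\partial h/\partial y_t|\le(e^\epsilon-1)h$. Integrate along the segment between the outputs on two neighbors. ∎

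**Proof of Lemma 2.** Let y and y′ be the means on two neighbors, and let σ be the sign vector of y − y′. For small a > 0, let 𝒜(Y) output 1 with probability $(1+a\sum_{t\in Y}\sigma_t)/2$, and 0 otherwise. Since the universe is finite, 𝒜 is (a + O(a²))-private for tuples as a → 0. The log-probabilities that 𝒜∘𝒯 outputs 1 on the two neighbors differ by $a\|y-y'\|_1+O(a^2)$. Here the constants may depend on the universe. Divide by a and let a → 0. ∎

**Proof of Lemma 3.** Drop the index t. Put B = 1 − 2/k, $a_q=2/k^2+B\pi_q$ and $\partial=z_p\,\partial/\partial z_p$. Then $\sum_qa_q=1$, $\partial\ln\zeta=\pi_p$ and $\partial\pi_q=\theta\pi_p(\mathbf 1_{q=p}-\pi_q)$. Therefore

$$\zeta^\gamma\,\partial M_q=B\theta\pi_p(\mathbf 1_{q=p}-\pi_q)-\gamma\pi_pa_q,$$

which is negative for q ≠ p. So $\zeta^\gamma$ times the left side of the lemma equals

$$2B\theta\pi_p(1-\pi_p)+\gamma\pi_p(1-2a_p).$$

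For k = 2 this is zero. For k ≥ 3, the first term is at most $2\theta a_p$. The second equals $(1-3\theta)(a_p-2/k^2)(1-2a_p)/B^2$. It is at most $(1-3\theta)a_p$, because

$$B^2a-(a-2/k^2)(1-2a)=2(a-1/k)^2\ge0 .$$

The sum is at most $(1-\theta)a_p$. ∎

**Proof of Lemma 4.** Let $\Psi_p(z,\lambda)$ be the left side of (1) minus the right side, and let Ψ′ be the Jacobian in z. Since the charges are positive, every positive solution has z ≥ 1. Thus $M_{t,p}\le1$ and

$$1\le z_p\le1+\deg(p)/\tau.\tag{5}$$

At a solution, Lemma 3 gives

$$\Psi'_{pp}-\sum_{q\ne p}|\Psi'_{qp}|\ \ge\ 1-(1-\theta)\frac{z_p-1}{z_p}\ \ge\ \theta .$$

Hence $\|\Psi'h\|_1\ge\theta\|h\|_1$ for all h. By the implicit function theorem and the compactness of the box (5), the number of solutions is finite and locally constant in λ. It equals one at λ = 0, so it equals one everywhere. Finally, $\|\partial\Psi/\partial\lambda_t\|_1=\zeta_t^{-\gamma}/\tau$, which gives the derivative bound. ∎

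**Proof of Theorem 2.** By (5), a participant of degree at most τ has pressure at most 2. This proves the first claim.

For any λ, call t *live* if $\lambda_t=1$ and all its owners have pressure at most 3. A live tuple charges each owner at least $2k^{-2}3^{-\gamma}$. An owner q of a live tuple has $z_q-1\le2$, so by (1) it owns at most D live tuples. This proves the second claim.

Now let $\lambda_t=s$ for the tuples of p, and $\lambda_t=1$ for the others. At s = 1 we have the original table. At s = 0 the remaining participants have their pressures in the neighboring table. Put d = deg(p)/τ. For t ∋ p we have $\zeta_t\ge k^{-1/\theta}z_p$, so (1) gives $z_p-1\le sd\,k^{\gamma/\theta}z_p^{-\gamma}$. Consequently

$$z_p-1\le k^{1/\theta}(sd)^{1/(1+\gamma)} .$$

By Lemma 4, equation (1) and $M_{t,p}\ge2k^{-2}\zeta_t^{-\gamma}$,

$$\Big\|\frac{dz}{ds}\Big\|_1\le\frac1{\theta\tau}\sum_{t\ni p}\zeta_t^{-\gamma}\le\frac{k^2(z_p-1)}{2\theta s}.$$

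The path z(s) therefore has $\ell_1$ length at most $\frac{k^2(1+\gamma)}{2\theta}k^{1/\theta}d^{1/(1+\gamma)}$.

For a tuple t not owned by p, the weight (2) changes only while t is live, and then at rate at most $\sum_{q\in t}|dz_q/ds|$. The total change on these tuples is at most D times the length of the path. The tuples of p contribute at most D more. ∎

**Proof of Lemma 5.** Follow the solution of (1) for λ ≡ s as s goes from 0 to 1, starting at z ≡ 1. On the region z ≥ 1/2, the first and second derivatives of Ψ are bounded by a polynomial in |R|. Along the path, $(\Psi')^{-1}$ has $\ell_1$ operator norm at most 1/θ. Newton's method thus converges quadratically from any point within an inverse-polynomial distance of the path. By Lemma 4 the path has polynomial speed, so polynomially many continuation steps, at polynomial precision, give z to within 1/|R| in each coordinate.

Clip the result to the box (5), which preserves the first claim of Theorem 2 exactly, and apply (2). The output is within $\ell_1$ distance 1 of the exact one. ∎

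**Proof of Lemma 6.** Clip the coordinates of y to [0,1], which preserves the hypotheses. Let ι be a uniformly random injection of the vertex set V of G into [N], and put $f_e(G)=\mathbb E\,y_{\iota e}(\iota G)$. The restriction of ι to V∖U is again uniform, and $\|y(\iota G)-y(\iota(G-U))\|_1\le S|U|$. This gives the first inequality.

For the second, it suffices to show that y(ι(G−U)) has expected mass at most S|U| on the k-subsets of ιV that meet ιU. Fix ι on V∖U. The vector y(ι(G−U)) is then fixed, and its mass is at most S|V| because y vanishes on the empty hypergraph. A given name outside ι(V∖U) lies in ιU with probability at most |U|/(N−|V|) ≤ |U|/|V|. The claim follows. ∎

**Proof of Lemma 7.** We write η for any bound of the form $T^{O(1)}/\sqrt n$, and f for $f_{e_0}$. Let X + u denote X with the unit u added and no forced edge joining u to X.

*Step 1: adding an unattached unit has little effect.* For any configuration Y used below and any measurable set 𝒰 of marked units,

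$$\Big|\int_{\mathcal U}\big(F(Y+u)-F(Y)\big)\,du\Big|\le\eta.\tag{6}$$

To see this, let h(u) be the total weight of the marks that place the unit u in 𝒰. Let Π be the process of units, and let $Z=\mathbb E[f(G_Y)\mid\Pi]\in[0,1]$. By the Mecke formula, the integral equals $n^{-1}\mathrm{Cov}(Z,\sum_{u\in\Pi}h(u))$. Its absolute value is at most $(\int h^2d\mu/n)^{1/2}\le\eta$. Applying (6) repeatedly gives the same bound for up to k−1 added units ranging over a product set.

*Step 2: differentiation.* Fix v in the tip of X. Given Π, the expectation of f is multilinear in the probabilities $p_e$, and $\partial_vp_e=p_e$ for e ∋ v. By dominated convergence, F is continuously differentiable and

$$\partial_vF(X)=\mathbb E\sum_{e\ni v}p_e\big(f(G_X^{e,1})-f(G_X^{e,0})\big),$$

where the superscript fixes the outcome of the coin for e.

The total weight W of the Poisson vertices satisfies $\mathbb EW^j\le(CnT)^j$ for j ≤ k, and X has total weight $T^{O(1)}$. Hence the sets e that contain a second vertex of X, or two vertices of one Poisson unit, contribute at most $T^{O(1)}/n$.

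Apply the Mecke formula to the other sets. The first term becomes $F(X\oplus_v\mathbf u)$. The second differs from $F(X+\mathbf u)$ by at most $p_e$, and Step 1 lets us replace it by F(X). With $\Phi(\mathbf u)=F(X\oplus_v\mathbf u)-F(X)$, we obtain

$$\Big|\partial_vF(X)-\frac{w_v}{(k-1)!}\int\Phi\,d\mathbf u\Big|\le\eta.\tag{7}$$

*Step 3: deleting a unit.* Let $X'=X\oplus_v\mathbf u$. Deleting $u_i$ from $G_{X'}$ destroys the new forced edge and leaves the other k−2 new units unattached. By Step 1,

$$\Big|\int_{\mathcal U}\Phi\,d\mathbf u\Big|\le\int_{\mathcal U}\mathbb E\big|f(G_{X'})-f(G_{X'}-u_i)\big|\,d\mathbf u+\eta\tag{8}$$

for any product set 𝒰. Take 𝒰 to be the whole space, use (7), and sum over v. This gives the first inequality of the lemma.

*Step 4: integration by parts.* Let $x_i$ be the label of $u_i$, and let χ(x) = min(x, T−x). The measure $d\mathbf u$ is Lebesgue in $x_i$, and χ vanishes at 0 and T. Hence

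$$\int\Phi\,d\mathbf u=2\int_{x_i>T/2}\Phi\,d\mathbf u-\int\chi(x_i)\frac{\partial\Phi}{\partial x_i}\,d\mathbf u.\tag{9}$$

The label $x_i$ affects Φ only through the weights of the vertices of $u_i$, and χφ′/φ ≤ β almost everywhere. So

$$\Big|\chi(x_i)\frac{\partial\Phi}{\partial x_i}\Big|\le\beta\sum_{v'\in u_i}|\partial_{v'}F(X')| .$$

Average (9) over i = 1,…,k−1, and apply (8) to its first term. Since 2/(k−1) ≤ 1 and β/(k−1) = ρ,

$$\Big|\int\Phi\,d\mathbf u\Big|\le\int\big(I(X')+\rho\,\Gamma(X')\big)\,d\mathbf u+\eta .$$

Substitute this into (7) and sum over v. ∎

**Proof of Lemma 8.** *Inadmissible outcomes.* By Chernoff bounds, G has at most N₀ vertices and total weight at most 2c₀nT, except with probability $\exp(-n/T^{O(1)})$. Given such units, the expected number of random edges at any vertex is at most $2T^\beta(2c_0T)^{k-1}\le(\Delta_0-1)/6$. Another Chernoff bound and a union bound show that G is inadmissible with probability at most $e^{-T}$.

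Consider any count bounded by $(|V(G)|+2)^{O(m)}$. Its second moment is $\exp(O(\ln^5T))$. By the Cauchy–Schwarz inequality, inadmissible outcomes contribute at most 1 to its expectation when T is large.

*Trails in G.* A trail in G is a sequence $e_0,\dots,e_j$ in which $e_0$ is a root and each later $e_i$ is a random edge. The edge $e_i$ consists of one vertex of the previous tip and one vertex from each of k−1 previously unused units. By the Mecke formula and the form of $p_e$,

$$\int\mathcal K^jJ\,d\nu=\mathbb E\sum_{(X,u)}|f_{e_0}(G)-f_{e_0}(G-u)|,$$

where X ranges over the trails of length j in G and u ranges over the units in the tip of X. The same identity holds for I, with u restricted to hubs.

Among the pairs (X,u) of length at most m+1, call a pair *repeated* if another pair has the same root and the same u. If G is admissible, then by (3) the unrepeated pairs contribute at most kS for each unit u, over all lengths together. The expected numbers of hubs and of units now give the two main terms.

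*Repeated pairs.* Consider the bipartite incidence graph between units and random edges. A pair determines a simple path of length at most 2m+3 from its root (a block or a random edge) to u, and this path determines the pair. The root of a repeated pair is therefore within distance O(m) of a cycle of length O(m).

Given units with at most N₀ vertices, the expected number of cycles with ℓ units and ℓ edges is at most

$$\big(k^2N_0^{k-1}\max_ep_e\big)^\ell=T^{O(\ell)} .$$

If G is admissible, the incidence graph has degrees at most kΔ₀, so each short cycle accounts for at most $T^{O(m)}$ pairs. Each pair contributes at most 1. The expected total from repeated pairs is thus $T^{O(m)}$. ∎

**Proof of Lemma 9.** Deleting a vertex from a one-edge hypergraph shows that S ≥ 1.

*The light end.* Let U consist of the vertices of all units with label above 1, together with the vertices of all random edges that avoid these units. The first set has expected size at most $(k+1)n\int_1^\infty x^{-\beta}dx\le Cn$. The total weight W₁ of the remaining units is a Poisson sum with mean c₀n and terms at most 2k. These units therefore span at most $n^{1-k}\mathbb EW_1^k\le Cn$ random edges in expectation. Thus 𝔼|U| ≤ Cn.

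The hypergraph G − U is a matching. If G is admissible, (3) shows that the sum of $1-f_e(G)$ over all block edges is at most (S+1)|U|. The blocks with label at most 1/T have weights $T^{-\beta}\xi$ and expected number $nT^{\beta-1}$. Bounding inadmissible outcomes as in Lemma 8, we get

$$nT^{\beta-1}\big(1-g(1/T)\big)\le CSn .$$

*A comparison of measures.* For H ≥ 0 and 1 ≤ a ≤ T/2,

$$\int_a^{T/2}\mathbb E_\xi H(s^\beta\xi)\frac{ds}s\le Ca^{-k}\int_{[a,T]^k}H(x_1^\beta,\dots,x_k^\beta)\,d\mathbf x.\tag{10}$$

Indeed, put $x_i=s\xi_i^{1/\beta}\in[s,2s]$. Given s, the vector **x** has density at most $Cs^{-k}$. Given **x**, the possible values of s lie in [x₁/2, x₁], an interval of ds/s-measure ln 2.

*The heavy end.* Apply (10) with H = F and a = T/4. The integral on the right is k!/n times the expected sum of $f_e(G)$ over random edges on singles with labels at least T/4. There are at most $CnT^{1-\beta}$ such singles in expectation. The second inequality in (3) gives $\min g\le CST^{1-\beta}$.

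*The variation.* By the chain rule, $s|g'(s)|\le\beta\,\mathbb E_\xi\Gamma(s^\beta\xi)$. On [1/T,1] we have 1/s ≤ 1/φ(s), so the first term of (4) controls the integral of |g′|. On [1,T/2], inequality (10) with a = 1 shows that the second term of (4) controls it. ∎

**Proof of Theorem 3.** Apply the second inequality of Lemma 7 m times and the first inequality once. Since $\mathcal K1\le T^{O(1)}$, on trails of length 0 we have

$$\Gamma\le\sum_{j=1}^m\mathcal K^jI+\rho^m\mathcal K^{m+1}J+T^{O(m)}/\sqrt n .$$

The measure ν has mass at most $nT^{O(1)}$, and $\rho^mT^{\beta-1}\le T^{\beta-1-2k}\le T^{1-\beta}$. By Lemma 8,

$$\frac1n\int\Gamma\,d\nu\le CST^{1-\beta}+T^{O(m)}/\sqrt n .$$

For A large enough, the last term is at most $T^{-k}\le ST^{1-\beta}$. Lemma 9 now yields

$$1\le\big(1-g(1/T)\big)+\int|g'|+\min g\le CST^{1-\beta}.\qquad∎$$

**Proof of Theorem 1.** *Upper bound.* For k ≥ 3 and B = 1 − 2/k,

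$$\frac1{1+\gamma}=\frac B{B+1-3\theta}\le\alpha+2\theta .$$

For k = 2 we have 1/(1+γ) ≤ θ. Apply Theorem 2 with $\theta=1/(9+\sqrt{\ln\kappa})$.

*Lower bound.* A table of τ tuples with a common owner shows that S ≥ τ. This settles k = 2, and it settles every k when κ is bounded by a constant.

Otherwise let $r=\lfloor\tau^{1/(k-1)}\rfloor$. Given a hypergraph with degrees at most κ, replace each vertex by r copies and each edge by all its $r^k$ copies. Degrees are multiplied by $r^{k-1}\le\tau$. Apply the S-stable τ-truncation, and average its output over the $r^k$ copies of each k-set.

The resulting map preserves matchings. One vertex deletion becomes r deletions, so the map has stability at most $rS/r^k\le2^{k-1}S/\tau$. Apply Theorem 3 with $T=c\kappa^{1/(2k-2)}$ and ρ = 1 − 1/ln T. Since $T^{\rho(k-1)-1}=e^{1-k}T^{k-2}$, we obtain $S\ge c\tau\kappa^\alpha$. ∎

**Proof of Theorem 4.** *The algorithm.* List the k-subsets of [N] in a fixed order. The dyadic intervals of this list form ℓ = O(log N) levels. For large constants C₁ and C₂, put

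$$\Lambda=C_1\log(N/\delta),\qquad Q=C_2\,\ell\Lambda^2\epsilon^{-2}\log(1/\delta),\qquad D_j=4\tau Q^{2^{k-1}-2^{j-1}}\quad(1\le j\le k).$$

These caps satisfy $D_1D_{j+1}=D_j^2/Q$.

Every set U ⊆ [N] with 1 ≤ |U| < k has a counter. At the end of each dyadic interval, the counter records the number of accepted edges in that interval that contain U, plus independent Gaussian noise of standard deviation $D_{|U|}/\Lambda$. A sum of at most ℓ records estimates its current count. Scan the list, and accept an input edge if each of its nonempty proper subsets U has estimate at most $D_{|U|}/2$.

*Accuracy.* Call a counter *accurate* if all its estimates have error at most $D_{|U|}/4$. This depends only on its own noise. All counters are accurate except with probability δ/5. An accurate counter admits at most $3D_{|U|}/4+1\le D_{|U|}$ edges. If all counters are accurate and the degrees are at most τ, every edge is accepted.

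To make the first two properties hold always, return the input if its degrees are at most τ, and otherwise return no edges if the scan produces a degree above D₁. This alters the output with probability at most δ/5.

*Indistinguishability.* Fix accurate noise for all counters whose sets contain p. Compare the records of the other counters in the runs on G and on G − p. The past records determine all decisions, and they determine the decisions on edges avoiding p in the same way in both runs.

Given the past, the next record of U is Gaussian in both runs. Its two means differ by the number of accepted edges in the interval that contain U ∪ {p}. Let $c_U$ be the number of accepted edges containing U ∪ {p} in the whole run on G. For every possible sequence of records,

$$c_U\le D_{|U|+1},\qquad\sum_{|U|=j}c_U\le2^kD_1 .$$

The shifts $a_i$ of the means, measured in standard deviations, therefore satisfy

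$$\sum_ia_i^2\le\ell\Lambda^2\sum_{j<k}\frac{2^kD_1D_{j+1}}{D_j^2}\le\frac{k2^k\ell\Lambda^2}Q=:b^2 .$$

Under either run, the log-likelihood ratio has the form $\sum_i(a_iZ_i+a_i^2/2)$, where the $Z_i$ are independent standard normal variables and each $a_i$ is determined by the past. By the exponential martingale inequality, it exceeds $b^2/2+b\sqrt{2\ln(5/\delta)}$ with probability at most δ/5. For C₂ large, this threshold is at most ε.

Removing the conditioning costs another δ/5, and the two alterations of the output cost at most $(1+e^\epsilon)\delta/5$. The total is less than δ. ∎
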